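# The Smallest Chung–Smirnov Constant under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent observations with a continuous distribution, the empirical distribution function obeys the Chung–Smirnov law of the iterated logarithm with constant $\Lambda=1/2$. We ask how small $\Lambda$ can be for a strictly stationary strongly mixing sequence. If $\sum_k\sqrt{\alpha(k)}/k<\infty$, which follows from the logarithmic mixing condition of Cai and Roussas, then $\Lambda>0$. Among sequences with uniform marginal law on $[0,1]^d$ and $\alpha(k)\le(\tau/k)^\delta$, $\delta>2$, the infimum of $\Lambda^2$ has the exact order $(\log2\tau)^{d-1}/\tau$. At a single point the exponent changes from one to three. For $d=1$ and $\delta>3$, the least asymptotic variance of the empirical distribution function at the median lies between constant multiples of $\tau^{-3}$ and $\tau^{-3}(\log\tau)^3$.

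**Keywords:** strong mixing, empirical distribution, law of the iterated logarithm, lower bound, discrepancy, Cauchy-transformation.

## 1 Introduction

Let $(X_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$ with distribution function $F$, and let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. The strong mixing coefficients are
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge k)\}.$$
We study the Chung–Smirnov constant and its pointwise version,
$$\Lambda=\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\sup_x|F_n(x)-F(x)|,\qquad \Lambda(x)=\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\,|F_n(x)-F(x)|.\tag{1.1}$$
If $\alpha(k)\to0$, both are almost surely constant by ergodicity. When $\sum\alpha(k)<\infty$, we write $\sigma^2(x)=\lim n\operatorname{Var}F_n(x)$.

Limit laws for (1.1) have been obtained by, among others, Berkes and Philipp [3], Yoshihara [21], Philipp and Pinzur [14], Cai and Roussas [5], Rio [15], and Dedecker, Merlevède and Rio [7]. Under fast enough mixing, $\Lambda=\sup_x\sigma(x)$. This formula does not say how far negative covariances can reduce $\Lambda$. For lacunary sequences, the corresponding question about the smallest constant is discussed by Aistleitner and Fukuyama [1].

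Horng [11] considers, for $d=1$, the ideal Cauchy-transformation kernel density estimator
$$\tilde f_T(x;h)=\frac{T'(x)}{nh}\sum_{t=1}^nK\Big\{\frac{T(x)-T(X_t)}h\Big\},\qquad T(x)=\tan[\pi(F(x)-\tfrac12)].\tag{1.2}$$
Every stochastic error in that paper is bounded through $\sup_x|F_n-F|$. Lemma 3.1 of [11] gives convergence of this quantity under the Cai–Roussas condition
$$\sum_{k\ge3}\frac{\log k}k(\log\log k)^{1+r}\alpha(k)<\infty\quad\text{for some }r>0.\tag{1.3}$$
Lemma 3.2 of [11] states that $\Lambda=1/2$ whenever $F$ is Lipschitz and $\alpha(k)=O(k^{-\delta})$ with $\delta>3$.

In this paper we determine how far these two statements can be improved. The order $\sqrt{\log\log n/n}$ cannot be improved for any nondegenerate stationary sequence satisfying (1.3). The constant $1/2$ can be replaced by arbitrarily small numbers, and we find the exact price in mixing.

The closest lower bounds known to us are the following. Bounded fluctuations of a counting sequence force an eigenvalue and so contradict mixing (Halász [10]; Aizenman, Goldstein and Lebowitz [2]). Bradley [4] proved a dichotomy between tightness and dissipation for strongly mixing sums. These results are qualitative. For uniform variables on $[0,1]$ with $\alpha(k)\le(\tau/k)^\delta$, $\delta>2$, one can also bound each covariance from below by $-\min(x^2,\alpha(k))$. This gives $\Lambda^2\ge c_\delta\tau^{-\delta/(\delta-2)}$, which we improve to the sharp order $\tau^{-1}$.

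Section 2 states the results, Section 3 contains the proofs, and Section 4 concludes.

## 2 Lower Bounds and Their Sharpness

Throughout, $(X_t)$ is strictly stationary and $\tau$ is a positive integer. We use the following assumptions.

(A1) $\sum_{k\ge1}\sqrt{\alpha(k)}/k<\infty$.

(A2) $\sum_{k\ge1}\sqrt{\alpha(k)}\le\tau$.

(A3) $B:=\sum_{k\ge1}k^2\alpha(k)<\infty$.

By the Cauchy–Schwarz inequality, (1.3) implies (A1). Let $\mathcal M_d(\tau,\delta)$ be the class of stationary sequences with uniform marginal law on $[0,1]^d$ and $\alpha(k)\le(\tau/k)^\delta$ for all $k$. For $d=1$, any continuous $F$ reduces to the uniform case by passing to $F(X_t)$.

**Theorem 2.1.** Under (A1), $\Lambda(x)>0$ for every $x$ with $0<F(x)<1$.

**Remark 1:** The value $+\infty$ is allowed. Under (A1) the covariances need not be summable, so $\sigma^2(x)$ may not exist.

The next theorem gives the least possible size of $\Lambda$.

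**Theorem 2.2.** There are positive constants $c_d,C_d$, depending only on $d$, with the following properties.

(a) If $X_1$ is uniform on $[0,1]^d$ and (A2) holds, then
$$\Lambda^2\ge\int_{[0,1]^d}\sigma^2(x)\,dx\ge c_d\frac{(\log2\tau)^{d-1}}\tau.$$

(b) For every $\tau$ there is a stationary sequence, uniform on $[0,1]^d$, with $\alpha(k)=0$ for $k\ge\tau$ and $\Lambda^2\le C_d(\log2\tau)^{d-1}/\tau$.

Consequently, for $\delta>2$ and with constants depending only on $d$ and $\delta$,
$$\inf_{\mathcal M_d(\tau,\delta)}\Lambda^2\asymp\frac{(\log2\tau)^{d-1}}\tau.\tag{2.1}$$

**Remark 2:** Part (b) shows that Lemma 3.2 of [11] is not correct with the constant $1/2$, although only the finiteness of $\Lambda$ is used there. The factor $(\log 2\tau)^{d-1}$ is that of Roth's $L^2$ discrepancy bound [17]. The optimal supremum discrepancy of finite point sets is unknown for $d\ge3$, but (2.1) is sharp in every dimension.

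At one fixed point much more cancellation is possible.

**Theorem 2.3.** Assume (A3), and let $p_*=\min\{F(x),1-F(x)\}>0$. Then, with an absolute constant $c>0$,
$$\Lambda(x)^2=\sigma^2(x)\ge\frac c{B+1/p_*}.$$

**Theorem 2.4.** For $\delta>3$ and $\tau\ge2$,
$$\frac{c_\delta}{\tau^3}\le\inf_{\mathcal M_1(\tau,\delta)}\sigma^2(1/2)\le\frac{C_\delta(\log\tau)^3}{\tau^3}.\tag{2.2}$$

**Remark 3:** Stratified sampling in blocks of length $\tau$ suggests the order $\tau^{-1}$ in (2.2). The example that achieves the cubic order has very large short-term fluctuations. They cancel in the long run, and meanwhile they hide the near-periodicity of the counts.

The results carry over to the cumulative hazard estimator $-\log(1-F_n(x))$, whose pointwise constant is $\Lambda(x)/(1-F(x))$. For the estimator (1.2), the proof of Theorem 2.2 gives the following bound at a fixed bandwidth.

**Corollary 2.5.** Let $d=1$ and assume (A2). Suppose that $X_1$ has a continuous density $f$ with $f\ge f_0>0$ on $\{x:1/4\le F(x)\le3/4\}$. Let $K$ be a bounded probability density vanishing outside $[-1,1]$. There is $c_K>0$ such that, for every fixed $h\le c_K/\tau$, almost surely
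$$\limsup_{n\to\infty}\sqrt{\frac{nh}{\log\log n}}\ \sup_{x:\,1/4\le F(x)\le3/4}|\tilde f_T(x;h)-E\tilde f_T(x;h)|\ge c_Kf_0.$$

## 3 Proofs

The letters $c,C$ denote positive constants that may change from line to line. We use four known facts.

(F1) Let $U$ be measurable for $\sigma(X_t,t\le0)$ and $V$ for $\sigma(X_t,t\ge k)$. For complex variables bounded by one, $|EUV-EU\,EV|\le16\alpha(k)$. For real variables, $|\operatorname{Cov}(U,V)|\le C\sqrt{\alpha(k)}\|U\|_4\|V\|_4$ (see [16]). For bounded variables in a Hilbert space, $|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha(k)\|U\|_\infty\|V\|_\infty$ [8]. Here $C$ is absolute.

(F2) If $\sum\alpha(k)<\infty$ and $\phi$ is bounded, then $\sigma^2(\phi)=\lim n^{-1}\operatorname{Var}\sum_{t\le n}\phi(X_t)$ exists. Moreover, $\limsup|\sum_{t\le n}(\phi(X_t)-E\phi(X_1))|/\sqrt{2n\log\log n}=\sigma(\phi)$ almost surely [15].

(F3) If the partial sums of a stationary ergodic real sequence are tight, its terms have the form $G\circ\theta^{t+1}-G\circ\theta^t$, where $\theta$ is the shift and $G$ is measurable [19].

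(F4) For independent uniform points in $[0,1]^d$, put $\nu_n=n(F_n-F)$. The functional law of the iterated logarithm [20] gives, almost surely,
$$\limsup_n\ \sup_{|x-y|_\infty\le\eta}|\nu_n(x)-\nu_n(y)|/\sqrt{2n\log\log n}\le\sqrt{d\eta}.$$

We first prove four lemmas.

**Lemma 3.1.** Assume (A1), let $p=F(x)\in(0,1)$, and put $S_t=\sum_{i=1}^t(1\{X_i\le x\}-p)$. There is $c_0>0$ such that $P(|S_t|\ge c_0\sqrt t)\ge c_0$ for all large $t$.

*Proof.* Let $S_t'$ be an independent copy of $S_t$. For $0<\omega<1$ put
$$\ell_t(\omega)=|Ee^{i\omega S_t}|^2=E\cos\omega(S_t-S_t'),\qquad g=\lceil\omega^{-1/2}\rceil,\qquad\epsilon=\epsilon(\omega)=\alpha(g)+\sqrt\omega.$$
The function $\epsilon$ is nondecreasing, and (A1) gives $\sum_j\sqrt{\epsilon(2^{-j}\omega)}<\infty$. Moving the last $t$ summands of $S_{s+t}$ by $g$ steps changes the sum by at most $2g$. Hence (F1) gives
$$|\ell_{s+t}-\ell_s\ell_t|\le C\epsilon\qquad(s,t\ge1).\tag{3.1}$$
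From now on $\omega\le\omega_0$, where $\epsilon(\omega_0)$ is smaller than a suitable absolute constant.

*Step 1.* We show that there is $\kappa=\kappa(\omega)\in[0,C\epsilon]$ with
$$|\ell_t-e^{-t\kappa}|\le C\epsilon\quad\text{for every power of two }t.\tag{3.2}$$
We have $\ell_1\ge1-\epsilon$. Let $u$ be the first power of two with $\ell_u\le1/2$. If $u$ is finite, then $\ell_u\ge1/5$ by (3.1). For powers of two $t<u$, (3.1) gives $|\log\ell_{2t}-2\log\ell_t|\le C\epsilon$. Summing a geometric series,
$$|\log\ell_t-(t/t')\log\ell_{t'}|\le C\epsilon\quad\text{for powers of two }t\le t'\le u.$$
If $u=\infty$, let $t'\to\infty$ and take $\kappa=0$. Otherwise take $\kappa=-u^{-1}\log\ell_u$, which gives (3.2) for $t\le u$.

For powers of two $t\ge u$ we have $\ell_t\le1/2$ by induction. The errors $e_t=|\ell_t-e^{-t\kappa}|$ satisfy $e_u=0$ and $e_{2t}\le(\ell_t+e^{-t\kappa})e_t+C\epsilon$. The factor in parentheses is at most $3/4$ for $t\ge2u$, so (3.2) follows. The case $t=1$ gives $\kappa\le C\epsilon$.

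*Step 2.* We show that $\kappa(\omega_1)>0$ for some $\omega_1\le\omega_0$. Suppose not. Then (3.2) and (3.1) give $\ell_t(\omega)\ge1-C\epsilon(\omega)$ for all $t$ and all $\omega\le\omega_0$. So $S_t-S_t'$ is tight, and hence so is $S_t-b_t$, where $b_t$ is a median of $S_t$.

By stationarity $b_{s+t}-b_s-b_t$ is bounded, so $b_t=bt+O(1)$ for some $b$. The ergodic theorem forces $b=0$. By (F3), $1\{X_0\le x\}-p=G\circ\theta-G$. Then $e^{2\pi iG}$ is an eigenfunction of $\theta$ with eigenvalue $e^{-2\pi ip}\ne1$. This is impossible for a mixing shift.

*Step 3.* Since $1-\cos2y\le4(1-\cos y)$, we have $1-\ell_t(\omega)\le4(1-\ell_t(\omega/2))$. If $\kappa(\omega)>0$, choose a power of two $t$ with $t\kappa(\omega)\in[\sqrt\epsilon,2\sqrt\epsilon]$. Then (3.2) gives $t\kappa(\omega)\le4t\kappa(\omega/2)+C\epsilon$, and so
$$\kappa(\omega/2)\ge\tfrac14\big(1-C\sqrt{\epsilon(\omega)}\big)\kappa(\omega).$$
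The product of the factors $1-C\sqrt{\epsilon(2^{-j}\omega_1)}$ is positive. Thus there is $c_1>0$ with $\kappa(\omega)\ge c_1\omega^2$ for all $\omega=2^{-j}\omega_1$.

For large $t$, let $t'$ be the largest power of two not exceeding $t$, and choose such an $\omega$ with $1\le c_1t'\omega^2<4$. By (3.1) and (3.2), $\ell_t(\omega)\le e^{-1}+o(1)\le1/2$. Hence $E\cos\omega S_t\le0.71$, which implies $P(|\omega S_t|\ge0.1)\ge0.1$. Since $\omega\le C/\sqrt{c_1t}$, the lemma follows. ∎

**Lemma 3.2.** Assume (A2). Let $\phi_1,\dots,\phi_N$ take values in $[0,1]$, with at most one of them nonzero at any point. Suppose $E\phi_i(X_1)\le1/N$ for each $i$ and $\sum_iE\phi_i^2(X_1)\ge b>0$. There is an absolute constant $C_1$ such that $N\ge C_1\tau/b$ implies $\sum_i\sigma^2(\phi_i)\ge b/2$.

*Proof.* Define $V_k\in\mathbb R^N$ by $V_{k,i}=\sum_{k\tau<t\le(k+1)\tau}\phi_i(X_t)$. Put $\eta=\tau/N$ and $\mu=E|V_0|^2/\tau$, where $|\cdot|$ is the Euclidean norm. Then
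$$\sum_iV_{k,i}\le\tau,\qquad EV_{k,i}\le\eta,\qquad|EV_0|^2\le\eta\tau,\qquad\mu\ge b,$$
the last inequality because all summands are nonnegative. With $\Gamma_k=E\langle V_0,V_k\rangle-|EV_0|^2$,
$$\tau\sum_i\sigma^2(\phi_i)=\Gamma_0+2\sum_{k\ge1}\Gamma_k,\qquad\Gamma_0\ge\tau(\mu-\eta),\qquad\Gamma_1\ge-\eta\tau.$$

For $k\ge2$ put $\alpha_k=\alpha((k-1)\tau)$. Given $y>0$, let $W_{j,i}=\min(V_{j,i},y)$. Then $|W_j|^2\le y\tau$ and $\sum_iE(V_{0,i}-W_{0,i})\le\mu\tau/y$. Therefore $|EV_0|^2-|EW_0|^2\le2\eta\mu\tau/y$. By nonnegativity and (F1),
$$\Gamma_k\ge E\langle W_0,W_k\rangle-|EV_0|^2\ge-C\alpha_ky\tau-2\eta\mu\tau/y.$$
Optimizing over $y$ gives $\Gamma_k\ge-C\tau\sqrt{\eta\mu\alpha_k}$.

By monotonicity and (A2), $\sum_{k\ge2}\sqrt{\alpha_k}\le1$. Hence $\sum_i\sigma^2(\phi_i)\ge\mu-3\eta-C\sqrt{\eta\mu}$. This is at least $\mu/2$ when $\eta\le b/C_1$ and $C_1$ is large. ∎

The next lemma is a form of Owen's variance bound for scrambled nets [13]. We include a proof because we need every sample size and every box.

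**Lemma 3.3.** For every $n$ there are random points $P_1,\dots,P_n$, each uniform on $[0,1]^d$, such that
$$\operatorname{Var}\#\{i:P_i\le x\}\le C_d(\log2n)^{d-1}\quad\text{for all }x.$$

*Proof.* Fix a prime $b\ge d$, and first let $n=b^k$. There is a net of $b^k$ points with exactly one point in each $b$-adic box of volume $b^{-k}$ [9]. Scramble it as in [13]: in each coordinate, apply to the $j$th digit a uniform random permutation indexed by the preceding digits, with all permutations independent. The result is almost surely such a net, and each point is uniform.

Expand $1_{[0,x_i)}=\sum_{j\ge0}\Delta_{i,j}$ into $b$-adic martingale differences, with $\Delta_{i,0}=x_i$. For $j\ge1$, the function $\Delta_{i,j}$ is bounded by one, has mean zero, is supported on one $b$-adic interval of length $b^{1-j}$, and is constant on $b$-adic intervals of length $b^{-j}$.

For a multi-index $\mathbf j\ne0$, let $Y_{\mathbf j}$ be the sum of $\prod_i\Delta_{i,j_i}$ over the points, and put $|\mathbf j|=\sum_i j_i$. The centred count is $\sum_{\mathbf j\ne0}Y_{\mathbf j}$, and its terms have three properties.

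- If $|\mathbf j|\le k$, then $Y_{\mathbf j}=0$ by the net property.
- If $|\mathbf j|>k$, the product is supported on a $b$-adic box of volume at most $b^{d-|\mathbf j|}$, which holds at most $b^d$ points. So $EY_{\mathbf j}^2\le b^{2d+k-|\mathbf j|}$.
- The $Y_{\mathbf j}$ are orthogonal. Indeed, if $j_i>j_i'$, condition on all permutations except those for digit $j_i$ of coordinate $i$. Then $Y_{\mathbf j'}$ is fixed and $Y_{\mathbf j}$ has mean zero.

The variance is therefore at most $b^{2d}\sum_{s>k}(s+1)^{d-1}b^{k-s}\le C_d(k+1)^{d-1}$.

For $b^{k-1}<n\le b^k$, exactly $n$ points have first coordinate below $n/b^k$. Keep these, multiply their first coordinate by $b^k/n$, and list them in uniformly random order. Their mean measure is $n$ times Lebesgue measure, so each is uniform. Each box count for the new points is a box count for the net. ∎

**Lemma 3.4.** Let $\eta_t,\zeta_t$ be independent standard normal variables, let $a,s>0$, and put
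$$Z_t=\tfrac12+s\eta_t+a\sum_{j=0}^{m-1}(\zeta_{t-j}-\zeta_{t-m-j}).\tag{3.3}$$
For $k\ge2m$, the conditional variance $v_k$ of $Z_1+\dots+Z_{k-1}$ given $(Z_t:t\le0\text{ or }t\ge k)$ satisfies
$$v_k\ge\max\{(k-1)s^2,\ 2am^2s\}.$$

*Proof.* Conditioning also on all $\zeta_t$ gives $v_k\ge(k-1)s^2$.

For the second bound, let $g$ be the convolution of two uniform laws on $m$ consecutive integers, placed on $\{1,\dots,2m-1\}$. Its Fourier transform satisfies $|\hat g(\lambda)|=|1-e^{im\lambda}|^2/(m^2|1-e^{i\lambda}|^2)\le1$. With $A=am^2$, every finitely supported real sequence $w$ satisfies
$$\operatorname{Var}\sum_tw_tZ_t=\frac1{2\pi}\int_{-\pi}^\pi|\hat w|^2\varphi,\qquad\varphi(\lambda)=s^2+A^2|1-e^{i\lambda}|^2|\hat g(\lambda)|^2.$$
Since $Z$ is Gaussian, $v_k$ is the infimum of this variance over all such $w$ equal to one on $\{1,\dots,k-1\}$. For these $w$ we have $\sum_t w_tg_t=1$. Parseval's identity and the Cauchy–Schwarz inequality give
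$$\frac1{v_k}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat g|^2}\varphi\le\frac1{2\pi}\int_{-\pi}^\pi\frac{d\lambda}{s^2+A^2|1-e^{i\lambda}|^2}=\frac1{s\sqrt{s^2+4A^2}}\le\frac1{2As}.\qquad∎$$

**Proof of Theorem 2.1.** We use a block argument in the manner of de Acosta [6]. Take $c_0\in(0,1)$ and $S_t$ from Lemma 3.1. For large $j$ put
$$k_j=\Big\lfloor\frac{\log j}{2\log(2/c_0)}\Big\rfloor,\qquad g_j=\lceil2^{j/4}\rceil,\qquad t_j=\lfloor2^j/k_j\rfloor-g_j.$$
Condition (A1) and monotonicity give $\alpha(g_j)=o(j^{-2})$.

In the time interval $(2^j,2^{j+1}]$ place $k_j$ blocks of length $t_j$, each preceded by a gap of length $g_j$. Choose a sign $e_j$ with $P(e_jS_{t_j}\ge c_0\sqrt{t_j})\ge c_0/2$. Let $E_j$ be the event that all $k_j$ block sums, multiplied by $e_j$, are at least $c_0\sqrt{t_j}$. For large $j$,
$$P(E_j)\ge(c_0/2)^{k_j}-k_j\alpha(g_j)\ge\tfrac12j^{-1/2}.$$
The event $E_j$ is separated from the earlier events by a gap $g_j$. Hence
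$$P\Big(\bigcap_{j\ge J}E_j^c\Big)\le\prod_{j\ge J}(1-P(E_j))+\sum_{j\ge J}\alpha(g_j)=\sum_{j\ge J}\alpha(g_j)\longrightarrow0\qquad(J\to\infty).$$
So infinitely many $E_j$ occur almost surely. On $E_j$,
$$|S_{2^{j+1}}-S_{2^j}|\ge c_0k_j\sqrt{t_j}-k_j(g_j+1)\ge c\sqrt{2^j\log j}.$$
This proves $\Lambda(x)>0$. ∎

**Proof of Theorem 2.2.** (a) By (F2), $\Lambda\ge\sigma(x)$ for each $x$, which gives the first inequality. For the second we combine Lemma 3.2 with Roth's orthogonal function method [17].

For a dyadic box $R$, let $h_R$ be the product of the Haar functions of its sides, each equal to $-1$ on the left half and $+1$ on the right half. Then
$$\int1\{u\le x\}h_R(x)\,dx=2^{-d}|R|\,\phi_R(u),$$
where $\phi_R$ is the product of the tent functions of height one on the sides of $R$. In particular $E\phi_R(X_1)\le|R|$ and $E\phi_R^2(X_1)=3^{-d}|R|$.

Let $N=2^k$ be the least power of two with $N\ge3^dC_1\tau$. Apply Bessel's inequality to $n(F_n-F)$ and the orthogonal functions $h_R$ with $|R|=1/N$. Taking expectations gives
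$$\int n\operatorname{Var}F_n(x)\,dx\ge\frac{4^{-d}}N\sum_{|R|=1/N}\frac1n\operatorname{Var}\sum_{t=1}^n\phi_R(X_t).$$
The integrand on the left is at most $1+2\sum_j\alpha(j)$, so we may let $n\to\infty$.

The boxes of volume $1/N$ come in $\binom{k+d-1}{d-1}$ shapes, and those of one shape partition the cube. Lemma 3.2 with $b=3^{-d}$ applies to each shape. Thus
$$\int\sigma^2(x)\,dx\ge\frac{12^{-d}}{2N}\binom{k+d-1}{d-1}\ge c_d\frac{(\log2\tau)^{d-1}}\tau.$$

(b) For $\tau\le2$ take independent points. Otherwise let $r=\lfloor\tau/3\rfloor$. We cut time into short groups by the minimizer rule of [18].

Give the integers independent uniform labels, and let $L(t)$ be the position of the smallest label in $\{t,\dots,t+r-1\}$. The map $L$ is nondecreasing, so its level sets are intervals of length at most $r$. We call them groups. We have $L(t)\ne L(t+1)$ exactly when the smallest label in $\{t,\dots,t+r\}$ is at an endpoint, which has probability $2/(r+1)$.

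Attach to each integer $s$, independently, point lists from Lemma 3.3 of all sizes up to $r$. If the group $L^{-1}(s)$ has $n$ elements, assign to them in order the $n$-point list attached to $s$. This defines a stationary sequence $(X_t)$. Each $X_t$ depends only on the randomness at sites in $(t-r,t+2r)$, so $\alpha(k)=0$ for $k\ge3r$.

Given the labels, each $X_t$ is uniform and different groups are independent. At most two groups meet $\{1,\dots,n\}$ without lying inside it. Hence
$$\operatorname{Var}(nF_n(x))\le\frac{2n}{r+1}\,C_d(\log2r)^{d-1}+O(1),$$
and $\sup_x\sigma^2(x)\le C_d(\log2\tau)^{d-1}/\tau$.

Each residue class of times modulo $3r$ gives an independent uniform sequence. Apply (F4) to these classes, and apply (F2) on a finite grid of mesh $\eta$. We obtain $\Lambda\le\sup_x\sigma(x)+\sqrt{3rd\eta}$. Letting $\eta\to0$ proves (b).

Finally, the sequence in (b) belongs to $\mathcal M_d(\tau,\delta)$. For $\delta>2$, every member of this class satisfies $\sum_k\sqrt{\alpha(k)}\le C_\delta\tau$. So (a) and (b) give (2.1). ∎

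**Proof of Theorem 2.3.** The equality is (F2). For the inequality we adapt the slow twist of Lieb, Schultz and Mattis [12].

Put $\xi_t=1\{X_t\le x\}$, $p=F(x)$, $\gamma_k=\operatorname{Cov}(\xi_0,\xi_k)$ and $l=\lceil200(B+1)\rceil$. The points $sp$ move around $\mathbb R/\mathbb Z$ in steps of length $p_*\le1/2$. So there is an integer $s\in[2l,2l+1/p_*]$ with $\cos2\pi sp\le0$.

Let $\rho_t=\min\{1,\max\{0,t/l\}\}$ and $w_t=\rho_t-\rho_{t-s}$. Then
$$\sum_t w_t=s,\qquad\|w\|_2^2\le s,\qquad\sum_t(w_{t+1}-w_t)^2=2/l.$$
Define
$$Y=\sum_tw_t(\xi_t-p),\qquad V_j=\exp\Big(2\pi i\sum_{t=1}^l\frac tl\,\xi_{j+t}\Big).$$
Because the $\xi_t$ are integers, $e^{2\pi iY}=e^{-2\pi isp}V_0\overline{V_s}$. By stationarity, (F1) and $\alpha(l)\le B/l^2$,
$$1-2\pi^2\operatorname{Var}Y\le E\cos2\pi Y\le|EV_0|^2\cos2\pi sp+16\alpha(l)\le\tfrac12.$$
Thus $\operatorname{Var}Y\ge1/40$.

On the other hand, $|\gamma_k|\le\alpha(|k|)$ for $k\neq0$, and $\sum_t(w_{t+k}-w_t)^2\le2k^2/l$. Therefore
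$$\operatorname{Var}Y=\sigma^2(x)\|w\|_2^2-\frac12\sum_{k\ne0}\gamma_k\sum_t(w_{t+k}-w_t)^2\le s\,\sigma^2(x)+\frac{2B}l\le s\,\sigma^2(x)+\frac1{100}.$$
Hence $\sigma^2(x)\ge3/(200s)$. Since $s\le C(B+1/p_*)$, the theorem follows. ∎

**Proof of Theorem 2.4.** On $\mathcal M_1(\tau,\delta)$ we have $B\le C_\delta\tau^3$, so Theorem 2.3 gives the lower bound. For the upper bound we may assume that $\tau$ is large, since independent observations cover bounded $\tau$. Constants may now depend on $\delta$.

*Construction.* We round the partial sums of a Gaussian sequence, as in sigma-delta quantization. Take $Z_t$ from (3.3) with
$$m=\lfloor\tau/2\rfloor,\qquad Q=400+3\delta,\qquad a=(Qm\log m)^{-1/2},\qquad s=(Q\log m/m)^{3/2}.$$
Then $am^2s=Q\log m$. Let $Y_0$ be uniform on $[0,1)$ and independent of $Z$. For $t\in\mathbb Z$ define
$$Y_t-Y_{t-1}=Z_t,\qquad J_t=\lfloor Y_t\rfloor-\lfloor Y_{t-1}\rfloor,\qquad\xi_t=1\{J_t\ge1\}.$$
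Each fractional part $\{Y_t\}$ is uniform and independent of $Z$, so $(J_t)$ is stationary. The map $(Y_0,Z)\mapsto(1-Y_0,1-Z)$ preserves the law and almost surely sends $J_t$ to $1-J_t$. Hence $P(\xi_t=1)=1/2$.

Put $X_t=(1-\xi_t+U_t)/2$, where the $U_t$ are independent uniform variables on $(0,1)$, independent of everything else. Then $X_t$ is uniform and $1\{X_t\le1/2\}=\xi_t$. The mixing coefficients of $(X_t)$ are at most those of $(J_t)$, which we denote by $\alpha_J$.

*Mixing.* Let $k\ge2m$. The past $(J_t)_{t\le0}$ is a function of $Y_0$ and $(Z_t)_{t\le0}$. The future $(J_t)_{t\ge k}$ is a function of $\{Y_{k-1}\}$ and $(Z_t)_{t\ge k}$. The three objects $Y_0$, $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ are independent. Given them, $Y_{k-1}$ is normal with variance $v_k$, and Lemma 3.4 gives
$$v_k\ge Q\log m+(k-1)s^2/2\ge Q\log m+k/m^3.$$

A normal variable of variance $v\ge1$, reduced modulo one, is within total variation distance $\sum_{j\ge1}e^{-2\pi^2j^2v}\le e^{-v}$ of the uniform law. So the joint law of past and future is within $e^{-v_k}$ of the product of its marginals. For large $m$ this gives
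$$\alpha_J(k)\le m^{-Q}e^{-k/m^3}\le(2m/k)^\delta\qquad(k\ge2m).\tag{3.4}$$
For $k<2m$ the bound $\alpha_J(k)\le(\tau/k)^\delta$ is trivial. Thus $(X_t)\in\mathcal M_1(\tau,\delta)$.

*Variance.* We have $\sum_{t=1}^nJ_t=\lfloor Y_n\rfloor$, and the $\zeta$-terms in $Y_n$ telescope. Therefore $n^{-1}\operatorname{Var}\sum_{t\le n}J_t\to s^2$.

The difference $R_t=J_t-\xi_t$ vanishes when $Z_t\in[0,1]$, and $|R_t|\le|Z_t|+2$. Since $\operatorname{Var}Z_t\le3/(Q\log m)$, we have $P(Z_t\notin[0,1])\le2m^{-Q/24}$. By the Cauchy–Schwarz inequality,
$$\|R_t\|_4^2\le Cm^{-Q/96}\le Cm^{-4}.$$
By (3.4), $\sum_k\sqrt{\alpha_J(k)}\le Cm$. So (F1) gives $\operatorname{Var}\sum_{t\le n}R_t\le Cnm^{-3}$. Finally $\sigma(1/2)\le s+Cm^{-3/2}$, which is the upper bound in (2.2). ∎

**Proof of Corollary 2.5.** Let $h\le1/3$, $N=\lfloor2/(3h)\rfloor$ and $y_i=-1+3ih$ for $1\le i\le N$. Put $\phi_i(u)=K\{(y_i-T(u))/h\}/\|K\|_\infty$. These functions have disjoint supports.

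Since $T(X_1)$ is standard Cauchy and $\|K\|_\infty\ge1/2$, we have $E\phi_i(X_1)\le2h/\pi\le1/N$. Also $\sum_iE\phi_i^2(X_1)\ge b$ for some $b>0$ depending only on $K$. If $h\le c_K/\tau$ with $c_K$ small, Lemma 3.2 gives an index $i$ with $\sigma^2(\phi_i)\ge bh/2$.

The point $x=T^{-1}(y_i)$ satisfies $1/4\le F(x)\le3/4$ and $T'(x)\ge\pi f_0$. Applying (F2) to $\phi_i$ completes the proof. ∎

## 4 Conclusions

Under the Cai–Roussas condition, no nondegenerate stationary sequence has an empirical distribution function that converges almost surely faster than $\sqrt{\log\log n/n}$. Dependence can reduce the constant. For uniform marginals and polynomial mixing on the time scale $\tau$, the least squared constant has order $(\log2\tau)^{d-1}/\tau$ over all boxes when $\delta>2$. At the median it has order $\tau^{-3}$, up to a logarithmic factor, when $d=1$ and $\delta>3$.

We do not know whether the factor $(\log\tau)^3$ in (2.2) can be removed, and we do not claim that (A1) is the weakest condition for Theorem 2.1. Corollary 2.5 concerns fixed bandwidths only.
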